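# Learning to cooperate on networks: How patient Q-learners recover the rule $b/c>d$ without imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under natural selection, a network of degree $d$ can favor cooperation when the benefit-to-cost ratio exceeds $d$. It has been unclear whether such a rule governs individuals who learn only from their own rewards, because deterministic learning dynamics make defection stable on every network. Here we analyze the exact stochastic process of stateless $\varepsilon$-greedy Q-learning, with rare exploration and a discount factor extremely close to one. For the donation game with $b/c>d$, we prove that long-run cooperation on every $d$-regular graph exceeds a positive constant, independent of population size, exploration rate, learning rate and feasible initial values. For $b/c<d$, a population on the $d$-regular tree that starts at the defection equilibrium keeps defecting for any fixed number of discounting horizons as the learning rate vanishes. More generally, in bounded-degree games with positive externalities, defection is destabilized by any finite coalition whose members all gain from cooperating. On trees, barring payoff ties, this condition is also necessary. We further obtain sharp instability thresholds for lattices and tree-like hypergraphs.

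---

Most social interactions are local, and locality can protect cooperation. Under weak selection and death–birth updating, cooperators are favored on a large regular graph when $b/c>d$ [1]. This rule has been extended to arbitrary population structures [2] and has found support in human experiments [3]. Its derivation rests on copying: successful strategies spread to neighboring sites, so cooperators come to sit next to cooperators. Many artificial agents copy no one. They observe their own rewards and nothing else.

Evidence on network reciprocity among such learners is mixed. Simulations of aspiration-based reinforcement learning have found both its absence [4] and its presence when $b/c$ is large relative to the degree [5]. In a Q-learning model with reputations, a transition point has been estimated from the values of a cooperating pair [6]. Geng et al. [7] recently developed a general stability theory for the deterministic limit of Q-learning. In a one-shot dilemma, their criterion makes defection stable at every degree and discount factor. Their network condition relies on environmental feedback and constrains group size, while the degree enters through sampling noise. We know of no proven degree threshold for Q-learning.

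More is known for two players. Unequal update rates can sustain cooperation on the boundary between greedy regions [7–9], although defection remains locally stable. When exploration vanishes at a fixed discount factor, finite-precision models select defection [10,11]. Q-values have been compared to slowly moving aspirations [12,13], and time-averaged cooperation under constant exploration has been predicted heuristically [14].

We study the stochastic learning process itself, on networks of any size. For sufficiently patient agents, resistance to unilateral deviations no longer makes defection stable. It must also resist joint deviations, as in Aumann's strong equilibrium [15], although the agents cannot communicate. On a regular tree the decisive coalition is a pair of neighbors, each earning $b-cd$. This is the source of the rule $b/c>d$.

## 1 Results

### 1.1 Model overview

**Game environments.** Agents occupy the vertices of a bounded-degree graph and use one action, $\mathrm C$ or $\mathrm D$, toward all neighbors. Cooperating alone is costly, and cooperation helps the neighbors. In the donation game, a cooperator pays $c$ per neighbor and each neighbor receives $b$. In the public goods game, a cooperator pays $c$ into each of its groups. The pool is multiplied by $r<k$ and shared among the $k$ members.

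**Reinforcement learning algorithm.** Each agent runs the batch $\varepsilon$-greedy Q-learning of [7], with a single observation, learning rate $\alpha\le1/2$, discount factor $\gamma$ and any fixed batch size $B$. We call agents *patient* if

$$
1-\gamma\le\exp\!\big[-2\ln^2(2/\varepsilon)/\alpha\big].\tag{1}
$$

One *horizon* consists of $1/[\alpha(1-\gamma)]$ updates. Let $f_i(\tau)$ be the expected fraction of the first $\tau$ horizons in which cooperation is agent $i$'s greedy action. Its actual cooperation frequency is $\varepsilon/2+(1-\varepsilon)f_i(\tau)$. For fixed small $\varepsilon$, we call defection *stable* if patient agents started at the defection equilibrium have $f_i(\tau)\to0$ as $\alpha\to0$, for all $i$ and $\tau$.

### 1.2 Network reciprocity

Consider patient, rarely exploring agents playing the donation game on any $d$-regular graph, and suppose that

$$
b/c>d.\tag{2}
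$$

Then the frequencies $f_i(\tau)$ in every ball of radius four sum to at least $\kappa>0$, for all sufficiently large $\tau$ and all feasible initial Q-values (Theorem 1). The constant $\kappa$ depends only on $b/c$, $d$ and $B$.

If $b/c<d$, defection is stable on the $d$-regular tree (Theorem 3). The same holds for a typical agent of a random $d$-regular graph when the population size tends to infinity first. Condition (2) is therefore sharp.

### 1.3 Coalitions, lattices and hypergraphs

A finite coalition is *profitable* if all its members gain, relative to universal defection, when they alone cooperate. For patient, rarely exploring agents, any such coalition makes defection unstable (Theorem 2). On trees without payoff ties, the converse holds (Proposition 1). Table 1 lists the resulting thresholds. In the donation game, profitable coalitions are cohesive sets in the sense of Morris [16], with more than a fraction $c/b$ of each member's neighbors inside.

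| Population | Game | Defection is unstable if | Long-run cooperation exceeds a constant if |
|---|---|---|---|
| $d$-regular tree | donation | $b/c>d$ | $b/c>d$ |
| $\mathbb Z^n$, symmetric neighborhood of size $d$ | donation | $b/c>2$ | $b/c>d$ |
| hypertree of order $k$ and degree $d$ | public goods | $r>\dfrac{kd}{k+d-1}$ | $r>\dfrac{kd}{d+1}$ |

**Table 1. Conditions for cooperation among patient, rarely exploring Q-learners.** When an inequality in the third column is strictly reversed, defection is stable.

### 1.4 The role of patience

At fixed $\varepsilon$, condition (1) asks that $1/(1-\gamma)$ be exponentially large in $1/\alpha$. This order of growth is necessary. If $1/(1-\gamma)$ is subexponential in $1/\alpha$, rarely exploring agents started at the defection equilibrium have $f_i(\tau)\to0$ on every bounded-degree network (Theorem 3).

## 2 Discussion

A patient Q-learner carries a slowly moving aspiration, $(1-\gamma)\max_aQ(a)$. While its rewards exceed this aspiration, the value of its greedy action pulls away from that of the rarely tried alternative. A profitable coalition that happens to cooperate therefore locks in, whatever outsiders do.

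The difficulty in a population is that defectors lock in too, whenever their neighbors occasionally cooperate. Our main estimate shows that, where cooperation is scarce, freeing a pair from defection takes less time than a cooperating pair survives. Below the threshold, cooperative clusters erode from their edges. We control this erosion by adapting Toom's contour method [17,18].

These findings are consistent with [7], whose deterministic dynamics describe $\alpha\to0$ at fixed $\gamma$. Theorems 2 and 3 locate the scale of patience at which that description fails.

The results have limits. The required patience far exceeds values used in practice, and $\kappa$ may be small, so we do not show that cooperators become a majority. When only coalitions larger than pairs are profitable, our long-run bound is much larger than $\varepsilon$ but still vanishes with it. Stability is proved for any fixed number of horizons, not for all time. We do not treat payoff ties, noisy rewards or the necessity of the coalition condition on arbitrary graphs.

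## 3 Methods

### 3.1 Environments

The graph is finite or countable, with degrees between $1$ and $\Delta$. Write $N[i]$ for $i$ together with its neighbors, and $N[S]=\bigcup_{i\in S}N[i]$. When $A$ is the set of cooperators, agent $i$ receives $u_i(A)\in[-1,1]$, which depends only on $A\cap N[i]$. For some $\delta\in(0,1]$ we assume:

- $u_i(\emptyset)=0$ and $u_i(\{i\})\le-\delta$;
- $u_i(A\cup\{j\})\ge u_i(A)$ and $u_i(\{j\})\ge\delta$ for every neighbor $j$ of $i$.

The games above satisfy these assumptions after rescaling.

A finite nonempty set $S$ is **profitable** if $u_i(S)\ge\delta$ for all $i\in S$.

Given a height function $H$ on the agents, call a neighbor $j$ of $i$ *higher* if $H(j)\ge H(i)+1$. The population is **graded** if, for some $H$ and $\Lambda$, heights of neighbors differ by at most $\Lambda$, and $u_i(A)\le-\delta$ whenever $A$ contains $i$ but none of its higher neighbors.

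### 3.2 Stochastic learning dynamics

We omit agent indices when possible, and a prime denotes the next time. Put

$$
h=1-\gamma,\qquad G=Q(\mathrm D)-Q(\mathrm C),\qquad z=h\max_aQ(a).
$$

An agent is C-greedy if $G<0$ and D-greedy otherwise, so ties favor defection. A *step* consists of $B$ rounds. In each round, every agent independently plays its non-greedy action with probability $\varepsilon/2$. Let $I_a$ indicate that $a$ was used during the step, and let $\bar u(a)$ be its mean reward. Then

$$
Q'(a)=Q(a)+\alpha I_a\big[\bar u(a)+\gamma\max_{a'}Q(a')-Q(a)\big].
$$

Values are **feasible** if $0\le Q(\mathrm D)\le1/h$ and $|Q(\mathrm C)|\le1/h$. The update preserves feasibility, which we assume throughout. In particular, $0\le z\le1$.

An agent *explores* in a step if it uses its non-greedy action at least once. The indicators $\xi$ of these events are independent across agents and steps, with mean $p=1-(1-\varepsilon/2)^B\in[\varepsilon/2,B\varepsilon/2]$. The update gives

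$$
G'=(1-\alpha\xi)G+\alpha v,\qquad v=I_{\mathrm D}\big[\bar u(\mathrm D)-z\big]-I_{\mathrm C}\big[\bar u(\mathrm C)-z\big],\tag{3}
$$

with $|v|\le2$ and $|z'-z|\le2\alpha h$.

Let $z^*$ and $u^*$ be the expected rewards of $\mathrm D$ and $\mathrm C$ against D-greedy neighbors. Thus $0\le z^*\le\Delta p$ and $u^*\le-\delta+2\Delta p$. The **defection equilibrium** is $Q(\mathrm D)=z^*/h$, $Q(\mathrm C)=u^*+\gamma z^*/h$.

Finally, let $T=\lceil\tau/(\alpha h)\rceil$ and $\langle X\rangle=T^{-1}\sum_{t<T}\mathbb EX_t$. Then $f_i=f_i(\tau)=\langle\mathbb I\{G^i<0\}\rangle$.

---

# Supplementary Information

## S1 Basic Estimates

The letter $K$ denotes constants that may change from line to line. They depend only on $\delta,\Delta,B$ and a bound $m$ on coalition size. We always take $p$ below a threshold depending on these quantities, and on the parameter $\theta$ where it appears. The threshold never depends on $\alpha$, $\gamma$ or the graph.

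**Lemma 1 (Time averages).** *For every agent $i$,*

$$
\langle z^i\rangle\le K\Big(p+\frac1\tau+\sum_{j\in N[i]}f_j\Big),\qquad
\langle|G^i|\rangle\le\frac{2+2/\tau}{p},\qquad
\langle(G^i)^+\rangle\le2+\frac{2(f_i+1/\tau)}p .
$$

*Proof.* Suppose nobody in $N[i]$ is C-greedy or explores in a step, and $i$ is D-greedy afterwards. Then $z'-z=-\alpha hz$. In every other step, $z'-z\le3\alpha h-\alpha hz$. Summing over time gives the first bound.

For the second, sum $\mathbb E|G'|\le(1-\alpha p)\mathbb E|G|+2\alpha$ and use $|G_0|\le2/h$.

For the third, the increment of $Q(\mathrm C)$ is at least $\alpha\xi(G-2)$ when $G\ge0$, and at least $-2\alpha$ otherwise. Its total change is at most $2/h$. ∎

Call an agent *calibrated* if $|z-z^*|\le\delta p/4$.

**Lemma 2 (Drift toward defection).** *Let $A$ be the current set of C-greedy agents. Suppose $i$ is calibrated, $G^i\le3\delta/8$, and either $i\notin A$ or $u_i(A)\le-\delta$. Then the conditional mean of $G'-G$ is at least $\alpha\delta p/8$.*

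*Proof.* By (3), it suffices to show $\mathbb Ev\ge\delta p/2$. The agent's choices are independent of its neighbors' choices. It uses its greedy action with probability at least $1-p$, and the other with probability $p$. Also $0\le z\le Kp$.

If all of $N[i]$ is D-greedy, then $\mathbb Ev\ge-\delta p/4+p(\delta-2\Delta p)$. If $i\notin A$ has a neighbor in $A$, the expected reward of $\mathrm D$ is at least $(1-p)\delta$. If $i\in A$, the expected reward of $\mathrm C$ is at most $-\delta+2\Delta p$. In the last two cases $\mathbb Ev\ge\delta-Kp$. ∎

## S2 Emergence of Cooperation

Assume (1) throughout this section. Put $\lambda=\ln(1/p)$ and $q=1-\alpha$, and let $\nu$ be the least integer with $q^\nu\le p$. Define

$$
\Pi=\prod_{\ell=0}^{\nu-1}\frac{p}{\lambda q^\ell},\qquad
T_0=\Big\lceil\frac{\lambda^2}{\alpha p}\Big\rceil,\qquad
T_1=\Big\lfloor\frac{1}{K_0^{\nu}\,\Pi}\Big\rfloor,\qquad K_0=\frac{96e^2m}\delta .
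$$

Since $\alpha\le-\ln q\le2\alpha$, we have $\lambda/(2\alpha)\le\nu\le\lambda/\alpha+1$. A factor $e^{-K\lambda/\alpha}$ can therefore be absorbed into $K^{-\nu}$. Since $q^{\nu-1}>p$, we have $(p/\lambda)^\nu\le\Pi\le p^{\nu/2}$. Hence

$$
T_0\le e^{4\nu}\le e^{\lambda^2/(5\alpha)}\le T_1\le e^{3\lambda^2/(2\alpha)}.\tag{S1}
$$

By (1), $h\le e^{-2\lambda^2/\alpha}$. Thus **each aspiration $z$ moves by at most $p$ in $2T_1$ steps**, and $T_1/T\le\alpha p/\tau$.

### S2.1 Profitable coalitions lock in

**Lemma 3 (Lock-in).** *Let $S$ be profitable with $|S|\le m$. Suppose all members have $z\le\delta/4$ and $G\le M$, where $1\le M\le1/p$. With probability at least*

$$
\exp\!\big[-(mB\lambda\ln M+K\lambda)/\alpha\big],
$$

*a run of $T_1$ steps in which all members are C-greedy begins within $K\lambda/(\alpha p)$ steps.*

*Proof.* Members have $z\le\delta/2$ throughout. Whenever all of them use only $\mathrm C$, each has $v\le-\delta/2$, whatever outsiders do.

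First require all members to use only $\mathrm C$ for $\lceil\alpha^{-1}\ln(2+2M/\delta)\rceil$ steps. Each step has conditional probability at least $(p/B)^{mB}$. While $G\ge0$ we have $G'+\delta/2\le q(G+\delta/2)$, and negative gaps stay negative. All members therefore end C-greedy.

Next require that no member explore for $\lceil2/(\alpha p)\rceil$ steps. This has probability at least $e^{-K/\alpha}$ and leaves every member with $-G\ge\delta/p$. Reset the clock to zero. It remains to show that, with probability at least $1/2$, nobody in $S$ switches by time $T_1$.

Let $\chi_t$ indicate that some member explores. Until the first switch, $-v\ge\delta/2-3\chi$. Extend the exploration indicators to negative times by an independent copy. For $i\in S$, define the stationary process

$$
Y_t=\alpha\sum_{s<t}\Big(\frac\delta2-3\chi_s\Big)\prod_{s<u<t}(1-\alpha\xi^i_u).
$$

Dropping the terms $-3\chi_s$ gives a nonnegative variable of mean $\delta/(2p)$. So the event $\{Y_0\le\delta/p\}$ has probability at least $1/2$, and it is independent of the future. On this event, (3) gives $Y_t\le-G^i_t$ up to the first switch. The probability that $i$ is among the first to switch, and does so by time $T_1$, is therefore at most $2T_1\mathbb P(Y_0\le0)$.

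Cutting the past at $i$'s explorations gives $Y_0/\alpha=\sum_{\ell\ge0}q^\ell X_\ell$, with independent, identically distributed $X_\ell$. Each $X_\ell$ comprises one exploring step and a geometric number of other steps. Let $0<s\le\lambda/6$. Then

$$
\mathbb E\big[e^{-s(\delta/2-3\chi)}\,\big|\,\xi^i=0\big]\le e^{-s\delta/2}\big(1+3ms\sqrt p\big)\le e^{-s\delta/4},
$$

and consequently

$$
\mathbb Ee^{-sX_\ell}\le\frac{pe^{3s}}{1-(1-p)e^{-s\delta/4}}\le e^{4s}\min\Big\{1,\frac{4p}{\delta s}\Big\}.
$$

Taking $s=\lambda q^\ell/6$ in the $\ell$th factor yields

$$
\mathbb P(Y_0\le0)\le\mathbb Ee^{-\lambda Y_0/(6\alpha)}\le e^{2\lambda/(3\alpha)}(24/\delta)^\nu\,\Pi\le(24e^2/\delta)^\nu\,\Pi .
$$

A union bound over $S$ gives a switching probability of at most $2m(4m)^{-\nu}\le1/2$. ∎

**Lemma 4 (Renewal).** *Let $X_t$ and $R_t$ be indicators determined by the current Q-values. Suppose that from every state with $R=1$, with probability at least $\pi$, a run of $T_1$ consecutive times with $X=1$ begins in fewer than $T_0$ steps. Then*

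$$
\langle R(1-X)\rangle\le\frac{T_0}{\pi T_1}\Big(\langle X\rangle+\frac{2T_1}T\Big).
$$

*Proof.* Let $s_1$ be the first time with $R(1-X)=1$, and let $s_{n+1}$ be the first such time at or after $s_n+T_0$. If $J$ of the $s_n$ precede $T$, then $\sum_{t<T}R_t(1-X_t)\le T_0J$. A run produced after $s_n$ ends before $s_{n+1}$, because $X_{s_{n+1}}=0$. The runs are thus disjoint, so $\pi T_1\mathbb EJ\le T\langle X\rangle+T_0+T_1$. ∎

### S2.2 Recruiting a pair

A defector that benefits from occasional cooperation can have a gap of order $1/p$. Forcing such a gap down as in Lemma 3 is too unlikely to be offset by the lifetime $T_1$. The next lemma brings two adjacent gaps down to constant size while paying the factor $\Pi$ only once.

**Lemma 5 (Recruitment).** *There are constants $K$ and $L$ such that the following holds for every $\theta\in(0,1]$ and small $p$. Let $U$ be the ball of radius three around an agent $o$. Suppose all agents in $U$ have $z\le\theta/2$ and $|G|\le\lambda/p$. With probability at least $(K\theta)^{-\nu}\Pi$, within $K\lambda/(\alpha p)$ steps two adjacent agents of $U$ simultaneously have $G\le L$.*

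*Proof.* We choose $L\ge5$ at the end, and no constant below depends on $L$ or $\theta$. Let $\sigma$ be the first time at which the conclusion holds. We prescribe a pattern of explorations and show that $\sigma$ occurs by its end. All claims about gaps concern steps before $\sigma$. Throughout, $z\le\theta$ on $U$.

Call a step *quiet* if nobody in $U$ explores. Let $i$ be within distance two of $o$. If $G^i\le5$, all its neighbors have $G>L$ and are D-greedy. In a quiet step, therefore:

- if $i$ is C-greedy, then $\delta\le v\le2$;
- if $i$ is D-greedy, then $v\ge-\theta$, and also $v\le0$ when $G^i\le5$.

Two facts follow.

**(Q1)** Quiet steps preserve any bound $G^i\le g$ with $1\le g\le5$.

**(Q2)** Suppose $G^i\ge-\alpha x$ with $x\ge0$. After $n$ quiet steps, $G^i\ge\alpha\min\{n\delta-x,-1\}$. Moreover, $i$ is C-greedy in at most $1+(x+\theta n)/\delta$ of these steps.

The count in (Q2) holds because the gap is still negative at the start of the last C-greedy step.

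*Preparation.* In each of $2\nu$ successive windows of $\lceil1/p\rceil$ steps, require that $o$ explore exactly once and that nobody else in $U$ explore. Stop as soon as some agent of $N[o]$ has $G\le4$. This must happen. Otherwise quiet steps never raise $G^o$, while each exploration gives $G'\le qG+2\alpha$, so finally $G^o\le q^{2\nu}\lambda/p+2\le3$.

Call the agent found the *witness*, and choose $j\in N[o]$ adjacent to it. At this point $|G|\le K\lambda/p$ on $U$. Require a further $\lceil K\lambda/(\alpha\delta p)\rceil$ quiet steps. By (Q1) and (Q2), we obtain:

**(I)** A designated neighbor of $j$, the witness, has $G\le4$, and every neighbor of $j$ has $G\ge-3\alpha$.

Also $G^j\le p^{-2}$. The preparation has probability at least $K^{-\nu}$.

*Stages.* We run stages $\ell=2\nu-1,\dots,0$, with windows

$$
w_\ell=\lceil1/p\rceil\quad(\ell\ge\nu),\qquad w_\ell=\big\lceil1/(\theta\lambda q^\ell)\big\rceil\quad(\ell<\nu).
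$$

For small $p$ we have $\theta\lambda\ge1$, so every $w_\ell\le\lceil1/p\rceil$. Each stage starts from (I) and has two parts.

1. Require $\lceil2/\delta\rceil$ quiet steps. Then require that the next non-quiet step come within $w_\ell$ steps, and that $j$ be the only agent of $U$ to explore in it. This has probability at least $pw_\ell/K$. Just before the exploration, all neighbors of $j$ have $G\ge-\alpha$. Just after it they have $G\ge-3\alpha$, and the witness has $G\le4+2\alpha\le5$.

2. Require that the next non-quiet step come within $\lceil1/p\rceil$ steps, and that the witness be the only agent of $U$ to explore in it. This has probability at least $1/K$. If a neighbor of $j$ is C-greedy at any time before that step is played, end the stage at once and make that neighbor the witness. Otherwise, after the exploration, the witness has $G\le q(4+2\alpha)+2\alpha\le4$ and all neighbors of $j$ have $G\ge-2\alpha$.

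In both cases (I) is restored.

*The gap of $j$.* Being adjacent to the witness, $j$ is D-greedy. A quiet step raises $G^j$ by at most $\alpha$, and only if a neighbor is C-greedy. By (Q2), part 1 has at most $K(1+\theta w_\ell)$ such steps. Part 2 has none. Including the two non-quiet steps, stage $\ell$ gives

$$
G^j_{\rm end}\le qG^j_{\rm start}+K\alpha(1+\theta w_\ell).
$$

After all stages,

$$
G^j\le\frac{q^{2\nu}}{p^{2}}+K\alpha\sum_\ell q^\ell(1+\theta w_\ell)\le1+K\Big(2+\frac{\alpha\nu}\lambda+\frac{2q^\nu}p\Big)\le1+6K.
$$

Take $L=\max\{5,1+6K\}$. Then $j$ and the witness both have $G\le L$, so $\sigma$ has occurred.

The pattern lasts at most $K\lambda/(\alpha p)$ steps. Each requirement concerns only explorations after a stopping time, so the probability bounds multiply. Their product is at least

$$
K^{-\nu}\prod_{\ell<\nu}pw_\ell\ge(K\theta)^{-\nu}\Pi.\qquad∎
$$

### S2.3 Lower bounds on cooperation

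**Theorem 1 (Profitable pairs sustain cooperation).** *Suppose every pair of neighbors is profitable. There are $\kappa,\varepsilon_0,\tau_0>0$, depending only on $\delta,\Delta,B$, with the following property. If $0<\varepsilon\le\varepsilon_0$, $\alpha\le1/2$ and (1) holds, then for all feasible initial values, all $\tau\ge\tau_0$ and every agent $o$,*

$$
\sum_{j:\,\operatorname{dist}(j,o)\le4}f_j(\tau)\ge\kappa .
$$

*In a finite population, the average of $f_j(\tau)$ is therefore at least $\kappa/(\Delta+1)^4$.*

*Proof.* Denote the sum by $F$, and take $\theta\le\delta/4$. Let $R$ indicate the hypothesis of Lemma 5, and let $X$ indicate that $U$ contains a C-greedy agent.

Lemma 5, followed by Lemma 3 with $m=2$ and $M=L$, verifies the hypothesis of Lemma 4 with $\pi=(K\theta)^{-\nu}\Pi$. The factor $\Pi$ now cancels:

$$
\pi T_1\ge\tfrac12(KK_0\theta)^{-\nu}.
$$

Since $K$ does not depend on $\theta$, we can fix $\theta$ so small that $\pi T_1\ge e^{4\nu}\ge T_0$. As $\langle X\rangle\le F$, Lemma 4 gives $\langle R\rangle\le2F+2p/\tau$.

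For $\tau\ge1$, Markov's inequality and Lemma 1 give

$$
\langle1-R\rangle\le\sum_{i\in U}\Big(\frac{2\langle z^i\rangle}\theta+\frac{p\langle|G^i|\rangle}\lambda\Big)\le K\Big(F+p+\frac1\tau+\frac1\lambda\Big).
$$

Adding the two bounds yields $1\le K(F+p+1/\tau+1/\lambda)$. Hence $F\ge1/(2K)$ for small $p$ and large $\tau$. Summing over $o$ gives the last statement. ∎

**Theorem 2 (Profitable coalitions destabilize defection).** *Let $S$ be profitable with $|S|\le m$, and put $F(\tau)=\sum_{j\in N[S]}f_j(\tau)$. There are $\kappa,\varepsilon_0>0$, depending only on $\delta,\Delta,B,m$, such that the following hold when $0<\varepsilon\le\varepsilon_0$, $\alpha\le1/2$ and (1) is satisfied.*

*(a) From all feasible initial values, $F(\tau)\ge\kappa\,\varepsilon^{1-1/(6mB)}$ for every $\tau\ge1/\varepsilon$.*

*(b) From the defection equilibrium, $F(\delta\varepsilon/16)\ge1/2$ once $\alpha$ is small enough given $\varepsilon$.*

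*Proof.* Put $\eta=1/(6mB)$ and $M=p^{-\eta}$. Let $R$ indicate that all members have $z\le\delta/4$ and $G\le M$. Let $X$ indicate that $N[S]$ contains a C-greedy agent. Lemma 3 gives $\pi=\exp[-(\lambda^2/6+K\lambda)/\alpha]$. By (S1) and Lemma 4,

$$
\langle R(1-X)\rangle\le e^{-\lambda^2/(60\alpha)}\big(\langle X\rangle+2p/\tau\big).\tag{S2}
$$

(a) Here $1/\tau\le2p$. Lemma 1 and Markov's inequality give $\langle1-R\rangle\le K(p^{\eta-1}F+p^\eta)$. With (S2) and $\langle X\rangle\le F$, this gives $1\le K(p^{\eta-1}F+p^\eta)$, which proves the claim.

(b) Before time $T$, aspirations move by at most $2\tau\le\delta p/4$. All agents thus stay calibrated, and $z\le\delta/4$. Fix $p$ and let $\alpha\to0$.

We first show that switches from C-greedy to D-greedy are rare. Put $\beta=\delta p/144$ and $\phi=e^{-\beta G^+/\alpha}$.

- If $0\le G\le3\delta/8$, then $|G'-G|\le3\alpha$. Lemma 2 and $e^x\le1+x+x^2$ for $|x|\le1$ give $\mathbb E\phi'\le(1-9\beta^2)\phi$.
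- If $G<0$, then $\phi$ cannot increase.
- If $G>3\delta/8$, then $\phi'\le e^{-\beta\delta/(4\alpha)}$.

Summing over time,

$$
9\beta^2\big\langle\phi\,\mathbb I\{0\le G\le3\delta/8\}\big\rangle\le1/T+e^{-\beta\delta/(4\alpha)}=o(\alpha).
$$

Just after a switch, $0\le G\le2\alpha$ and so $\phi\ge e^{-2\beta}$. Switches therefore have frequency $o(\alpha)$.

Let $n=\lceil\lambda/(\alpha p)\rceil$. Apart from an expected fraction $o(1)$ of times, $X_t=0$ implies that $X=0$ throughout $[t-n,t]$. On such an interval, each $i\in S$ satisfies $G'\le(1-\alpha\xi)G+2\alpha\chi$, where $\chi$ indicates an exploration in $N[i]$. By (3), $\mathbb E|G|\le2/p$ at all times. So on this event $G_t^i$ is bounded by a nonnegative variable of mean at most

$$
(2/p)(1-\alpha p)^n+2(\Delta+1)\le K.
$$

Hence $\langle(1-R)(1-X)\rangle\le Kp^\eta+o(1)$. Together with (S2), this gives $F\ge\langle X\rangle\ge1-Kp^\eta-o(1)$. ∎

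## S3 Stability of Defection

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $\delta,\Delta,B$, with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and $\tau>0$, and start at the defection equilibrium. Then $\sup_if_i(\tau)\to0$ as $\alpha\to0$:*

*(a) on every network, uniformly over $1-\gamma\ge e^{-a/\alpha}$, for some $a=a(\varepsilon,\delta,\Delta,B)>0$;*

*(b) in every graded population, uniformly over all $\gamma\in[0,1)$.*

*Proof.* Constants may now also depend on $p$, $\tau$ and $\Lambda$. Put $M=7/p$. Divide time into blocks $1,2,\dots$ of $W=\lceil8(M+1)/(\alpha\delta p)\rceil$ steps, and let $n_*=\lceil T/W\rceil$. Then

$$
n_*\le K/h,\qquad\alpha hn_*W\le K,\qquad n_*W\le KT.
$$

Fix an agent $o$.

**Step 1: faults are sparse.** Agent $i$ has a *fault* in a block in either of two cases.

- For some $\ell\ge1/\alpha$, the $\ell$ steps preceding the block contain fewer than $p\ell/2$ explorations by $i$.
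- The martingale that sums the centered increments of $G^i$, over the steps of the block with $|G^i|\le M+1$, at some time exceeds $\delta/32$ in absolute value.

We claim that any $J$ specified agent–block pairs are all faulty with probability at most $e^{-2aJ/\alpha}$, for some $a>0$ and small $\alpha$. At the cost of a factor $2^J$, and of halving $J$, we may treat the two kinds separately.

Faults of the first kind are independent across agents. For one agent with $J$ such faults, work backward in time and select disjoint deficient intervals covering all $J$ block starts. An interval of length $\ell\ge1/\alpha$ covers at most $2\alpha\ell$ starts, so the total length is at least $J/(2\alpha)$. By Chernoff's bound, each interval is deficient with probability at most $e^{-p\ell/8}$. Summing over right endpoints and lengths gives at most $2^Je^{-pJ/(32\alpha)}$.

For the second kind, retain at least $J/(\Delta^2+1)$ pairs so that agents in the same block have disjoint closed neighborhoods. Their increments within a step are conditionally independent. Fix the signs of the deviations, stop each martingale when it crosses, and apply Azuma's inequality to the signed sum. Each martingale has $W\le K/\alpha$ increments of size at most $K\alpha$, so the probability is at most $2^Je^{-J/(K\alpha)}$. This proves the claim, and $a$ does not depend on $\tau$ or $\Lambda$.

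**Step 2: blocks without faults.** Call an agent *safe* if $G\ge\delta/4$. Initially all agents are safe. Suppose $i$ has no fault in a block. For as long as it remains calibrated, the following hold.

**(B1)** If $i$ starts the block safe, it stays D-greedy and ends the block safe.

**(B2)** In a graded population, if all higher neighbors of $i$ stay D-greedy, then $i$ ends the block safe.

Let $t_0$ be the start of the block. By (3) and the absence of a fault of the first kind,

$$
G_{t_0}\ge-2\alpha\Big(1+\frac1\alpha+\sum_{\ell\ge1}e^{-\alpha p\ell/2}\Big)\ge-M.
$$

Over any stretch with $-M-1\le G\le3\delta/8$, the noise contributes at least $-\delta/16$. A step from above $3\delta/8$ ends above $3\delta/8-3\alpha$. So, while Lemma 2 applies on these stretches, induction gives

$$
G_t\ge\min\big\{\delta/4,\ G_{t_0}+(t-t_0)\alpha\delta p/8-\delta/16\big\}.
$$

In (B1) this bound keeps $G$ positive, so Lemma 2 continues to apply. In (B2) it applies by the definition of grading. The choice of $W$ gives $G\ge\delta/4$ at the end of the block.

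**Step 3: calibration, and proof of (a).** Call a step *regular* for $i$ if all of $N[i]$ is D-greedy before it and $i$ is D-greedy after it. Let $\mu=I_{\mathrm D}[\bar u(\mathrm D)-z^*]$ if all of $N[i]$ is D-greedy before the step, and $\mu=0$ otherwise. These are martingale differences bounded by one. With $w=z-z^*$,

$$
w'=(1-\alpha hI_{\mathrm D})w+\alpha h(\mu+e),
$$

where $e=0$ in regular steps and $|e|\le4$ always. Summation by parts gives

$$
|w_t|\le2\alpha h\max_{s\le t}\Big|\sum_{u<s}\mu_u\Big|+4\alpha h\,\#\{\text{irregular steps before }t\}.\tag{S3}
$$

Fix a small $\zeta>0$. Call $i$ *noisy* if the maximum in (S3) exceeds $\zeta n_*W$ by time $n_*W$. By Azuma's inequality, this has probability at most $2e^{-\zeta^2n_*W/2}$.

For (a), divide time into stages of $\lfloor\delta p/(16\alpha h)\rfloor$ steps. Their number is bounded by a constant $K_1$. Since $n_*e^{-2a/\alpha}\to0$, with probability tending to one no agent within distance $K_1$ of $o$ is noisy or has a fault in the first $n_*$ blocks.

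On this event we induct on stages, shrinking the ball by one each time. Agents with $|w|\le\delta p/8$ at the start of a stage are calibrated throughout it, and stay D-greedy by (B1). Agents one layer further in therefore have only regular steps. For small $\zeta$, (S3) restores $|w|\le\delta p/8$ for them. Thus $o$ is never C-greedy, which proves (a).

**Step 4: contours.** Now let the population be graded. Call $(i,n)$ *bad* if some agent of $N[i]$ has a fault in block $n$. By Step 1, any $J$ specified points are all bad with probability at most $\rho^J$, where $\rho\to0$ as $\alpha\to0$.

Set $x(i,0)=0$. For $n\ge1$, set $x(i,n)=1$ if $(i,n)$ is bad, or if $x(i,n-1)=x(j,n-1)=1$ for some higher neighbor $j$. Otherwise set $x(i,n)=0$. We claim that, for every agent $i_0$ and every $y>0$,

$$
\mathbb P\Big(\sum_{n\le n_*}x(i_0,n)\ge y\Big)\le K^{n_*}(K\rho)^{y/(\Lambda+1)}.\tag{S4}
$$

The argument is a form of the Toom cycles of [17,18]. Allow three moves from $(i,n)$:

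- *up*, to $(j,n-1)$ for a higher neighbor $j$;
- *forward*, to $(i,n+1)$;
- *free*, to $(j,n-1)$ for any $j\in N[i]$, permitted only if $(i,n)$ is bad.

If $x(i,n)=1$, every $(j,n-1)$ with $j\in N[i]$ can be reached from $(i,n)$. This is immediate at a bad point. Otherwise take a higher neighbor $j'$ with $x(j',n-1)=1$, and use induction on $n$ twice:

$$
(i,n)\to(j',n-1)\rightsquigarrow(i,n-2)\to(i,n-1)\rightsquigarrow(j,n-2)\to(j,n-1).
$$

Also allow an *idle* move $(i_0,n)\to(i_0,n-1)$ when $1\le n\le n_*$ and $x(i_0,n)=0$. There is then a walk from $(i_0,n_*)$ to $(i_0,0)$. Erase its loops, and let $J_{\rm up},J_{\rm for},J,J_{\rm idle}$ count the remaining up, forward, free and idle moves.

On the event in (S4), $J_{\rm idle}\le n_*-y$. Balancing time and height gives

$$
J_{\rm up}+J+J_{\rm idle}-J_{\rm for}=n_*,\qquad J_{\rm up}\le\Lambda J.
$$

So $J\ge y/(\Lambda+1)$, and the path has at most $n_*+2(\Lambda+1)J$ moves. There are at most $K^{n_*+J}$ such labeled paths, and each requires $J$ distinct specified points to be bad. Summing over $J$ proves (S4).

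**Step 5: proof of (b).** By (a), we may assume that $h$ is small enough that $2\alpha hW\le\delta p/8$.

Call $i$ *exceptional* if it is noisy or $\sum_{n\le n_*}x(i,n)\ge\zeta n_*$. By Step 3 and (S4), this has probability at most $\tilde\rho^{\,n_*}$, where $\tilde\rho\to0$ uniformly in $\gamma$. The ball of radius $n_*+1$ around $o$ has at most $(\Delta+1)^{n_*+1}$ agents. With probability tending to one, none is exceptional.

On this event we prove by induction on $n$ that every $i$ within distance $n_*-n+1$ of $o$ has two properties at the end of block $n$: it satisfies $|w|\le\delta p/8$, and it is safe if $x(i,n)=0$.

By the induction hypothesis, all of $N[i]$ is calibrated throughout block $n$. If $x(i,n)=0$, none of these agents has a fault in the block. Then either $x(i,n-1)=0$ and (B1) applies to $i$, or every higher neighbor $j$ has $x(j,n-1)=0$. In the second case (B1) applies to these neighbors and (B2) applies to $i$. Either way, $i$ ends safe.

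By (B1), an agent $j\in N[i]$ can be C-greedy during a block $n'\le n$ only if $x(j,n'-1)+x(j,n')>0$. So $i$ has had at most $2(\Delta+1)\zeta n_*W$ irregular steps. For small $\zeta$, (S3) gives $|w|\le K\zeta\le\delta p/8$, which completes the induction.

In particular, $o$ is C-greedy in at most $2\zeta n_*$ blocks. Hence $f_o(\tau)\le K\zeta+o(1)$, and $\zeta$ was arbitrarily small. ∎

An agent's values up to time $T$ depend only on the game within distance $T+1$. Part (b) therefore passes to a typical agent of a random regular graph or hypergraph whose limiting tree is graded, when the population size tends to infinity first.

## S4 Thresholds

**Proposition 1.** *On a tree, suppose $|u_i(A)|\ge\delta$ whenever $i\in A$. For sufficiently small $\varepsilon$, defection is stable if and only if no finite coalition is profitable.*

*Proof.* A profitable coalition gives instability by Theorem 2. Suppose there is none. Then every finite nonempty set $A$ has a member with $u_i(A)\le-\delta$. Removing such members one at a time orders $A$ so that each agent loses at least $\delta$ when only it and later agents cooperate.

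Exhaust the tree by finite sets, and pass to a subsequence along which the order of the endpoints of every edge stabilizes. Since there are no cycles, we can define $H$ so that the earlier endpoint of each edge is one unit higher. By monotonicity of payoffs the population is graded, and Theorem 3(b) applies. ∎

**Corollary 1.** *The conditions in Table 1 hold.*

*Proof.* In each case we rescale the payoffs and choose $\delta$ small enough.

*Trees.* Each member of a cooperating pair earns $b-cd$. If this is negative, let $H$ be the distance from a root. Every agent has at most one neighbor that is not higher, so the population is graded.

*Lattices.* Let the neighbors of $x$ be $x\pm g_1,\dots,x\pm g_{d/2}$. Every point of $S=\{\sum_js_jg_j:s_j\in\{0,1\}\}$ has at least $d/2$ neighbors in $S$, and so earns at least $d(b/2-c)$. If $b/c<2$, take a linear $H$ with $|H(g_j)|\ge1$ for all $j$. Exactly half of each agent's neighbors are higher, so the population is graded.

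*Hypertrees.* When one whole group cooperates, each member earns $rc+(d-1)rc/k-dc$. This is positive exactly when $r>kd/(k+d-1)$. If it is negative, let $H$ be the distance from a root. The neighbors of an agent that are not higher all lie in one group, so the population is graded.

Theorems 2 and 3 now give the third column and its converse. A cooperating pair earns $b-cd$ each in the donation game, and $(d+1)rc/k-dc$ each in the public goods game. Theorem 1 gives the fourth column. ∎
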